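# Random Forests Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** As trees are added, the vote of a random forest converges to a limit that depends on the training set alone. We ask whether this limit can be found without random numbers. We show that Breiman's procedure, unmodified, is a universal probabilistic computer. For every Boolean circuit fed with random bits there is a training set of polynomial size on which the predictions of a tree have the distribution of the circuit's output, up to an exponentially small error. The same training set works however many inputs are tried at each node. It follows that finding the class chosen by the infinite forest is PP-complete. Even when 99.5% of the trees agree, the class can be found in deterministic polynomial time if and only if prBPP = prP. With bagging, finding the class is #P-hard already for two inputs. Without bagging it takes polynomial time for any fixed number of inputs.

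**Keywords:** random forests, bagging, derandomization, counting complexity

## 1. The infinite forest

### 1.1. Introduction

Breiman (2001) defined a random forest as a vote among trees $h(\mathbf x,\Theta_k)$ grown from independent copies of a random vector $\Theta$. His first theorem shows that the vote converges almost surely. The limit contains no randomness, and much of the later theory is about it (see Biau & Scornet, 2016). In the same paper he conjectured that a deterministic algorithm, Adaboost, imitates some random forest. This suggests a question about his own procedure, Forest-RI. Can any efficient deterministic algorithm imitate it?

The limit is an average of exponentially many terms, but that does not make it hard. Bagged nearest neighbor rules have closed forms (Caprile et al., 2004; Steele, 2009). So do the kernels of some forests that ignore the labels (Scornet, 2016). For Forest-RI the limit is estimated by simulation, and the work on computing it has concerned the simulation error (Lopes, 2019).

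The hardness results that we know of concern other problems. Hyafil and Rivest (1976) treat optimal trees. Kantchelian et al. (2016) and Potyka et al. (2022) treat searching and counting over the inputs of a finite forest that has already been grown. Here the test point is given and each tree is easy to grow.

We answer the question by showing that Forest-RI can be programmed through its training set. The idea of hiding a computation inside a standard algorithm has been used for the simplex method (Disser & Skutella, 2015), for $k$-means (Roughgarden & Wang, 2016) and, closest in spirit, for stochastic gradient descent (Abbe & Sandon, 2020).

**Definition 1.1.** For classes $\pm1$, the *limit margin* at $\mathbf x$ is $mr(\mathbf x)=E_\Theta h(\mathbf x,\Theta)$. The *sign problem* is to decide, given a training set and $\mathbf x$, whether $mr(\mathbf x)>0$. The *landslide problem* is the same task under the promise that $|mr(\mathbf x)|\ge .99$.

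### 1.2. Outline of paper

Section 2 states the universality theorem and uses it to determine the complexity of both problems. Section 3 gives the construction. Section 4 carries it over to binary inputs and to linear combinations of inputs. Section 5 uses a different construction to show that bagging is hard in the plane. Section 6 gives cases in which the random numbers can be removed, and Section 7 has concluding remarks. Routine estimates are in the appendices.

Table 1 collects the results. There are $M$ inputs, of which $F$ are tried at each node.

*Table 1.* Complexity of the infinite forest. A dash marks a case not classified here.

| Setting | Sign problem | Landslide problem |
|---|---|---|
| Forest-RI, any $F$ | PP-complete | prBPP-complete |
| Binary inputs, $F\ge2$ | – | prBPP-complete |
| Binary inputs, $F=1$ | – | quasi-polynomial time |
| Forest-RC | – | prBPP-hard |
| $M=F=2$, with bagging | #P-hard | – |
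| $M$ fixed, without bagging | polynomial time | polynomial time |

## 2. Characterizing what a forest can compute

### 2.1. The procedure

The training set has $N$ cases, with input vectors in $\mathbb Q^M$ and labels $y_i=\pm1$. With bagging, the weight $w_i$ is the number of times that case $i$ occurs in $N$ uniform draws, and cases of weight zero are dropped. Without bagging all $w_i=1$.

A node is a set $A$ of cases. It is a leaf if its cases all have the same label or all have the same input vector. A leaf votes for the label of larger weight, and for $-1$ in a tie.

At any other node the inputs are put in a fresh random order, and the first $F$ are the *candidates*. If all of them are constant on $A$, the first nonconstant input is used. A *cut* thresholds a candidate midway between two consecutive values that it takes on $A$. The cut with the largest decrease in Gini impurity is made. Ties go to the earliest candidate and then to the lowest threshold. A test point lying on a threshold goes to the lower side.

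Write $w(B)=\sum_{i\in B}w_i$ and $S(B)=\sum_{i\in B}w_iy_i$. The Gini decrease from cutting $B$ out of $A$ is proportional to the *score*

$$\Delta(B)=\frac{\big(S(B)-w(B)S(A)/w(A)\big)^2}{w(B)\big(1-w(B)/w(A)\big)},\tag{1}$$

which is the decrease in weighted squared error. Rescaling the weights, or recoding the labels as 0 and 1, multiplies all scores by a constant.

### 2.2. Forest-RI is universal

**Theorem 2.1.** *Let $C:\{\pm1\}^r\to\{\pm1\}^J$ be a Boolean circuit and let $k\ge1$ be given in unary. A training set and test points $\mathbf x_1,\dots,\mathbf x_J$ with the following property can be constructed in logarithmic space, and hence in polynomial time. For every $F=1,\dots,M$, with or without bagging, the distribution of*

$$\big(h(\mathbf x_1,\Theta),\dots,h(\mathbf x_J,\Theta)\big)$$

*is within $2^{-k}$ in total variation of that of $C(\theta)$, where $\theta$ is uniform on $\{\pm1\}^r$.*

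**Proof:** See Section 3. □

Breiman's definition of a random forest allows any randomized way of growing trees, and Forest-RI looks like a very special case. The theorem says that on a finite test set it is the general case. The joint distribution of the predictions of any polynomial-time randomized classifier can be reproduced by Forest-RI on suitable data.

### 2.3. Removing the random numbers

The class PP has as a complete problem deciding whether a circuit accepts more than half of its inputs (Gill, 1977). One may assume that the fraction is never exactly one half. The class prBPP consists of the promise problems solvable in randomized polynomial time with bounded error. The same circuit problem is complete for it under the promise that the fraction is at least $.999$ or at most $.001$. Its deterministic counterpart is prP.

**Theorem 2.2.** *Fix any polynomial-time rule for choosing $F$ from $M$, with or without bagging. The sign problem is PP-complete and the landslide problem is prBPP-complete. The following are equivalent:*

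1. *The landslide problem has a deterministic polynomial-time algorithm.*
2. *A deterministic algorithm estimates $mr(\mathbf x)$ to within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the data.*
3. *prBPP = prP.*

**Proof:** Take $\Theta$ to consist of $N$ draws and $N-1$ orderings of the inputs. It is uniform on a set of strings of polynomial length, and $h(\mathbf x,\Theta)$ is computable in polynomial time. The sign problem compares the numbers of strings giving each vote, so it is in PP. Growing a few trees puts the landslide problem in prBPP.

For hardness use Theorem 2.1 with $J=1$. An acceptance fraction other than $1/2$ differs from $1/2$ by at least $2^{-r}$, so $k=r+1$ gives PP-hardness. Taking $k=10$ gives prBPP-hardness, and with it $1\Rightarrow3$.

Clearly $2\Rightarrow1$. For $3\Rightarrow2$, note that $O(\varepsilon^{-2})$ trees distinguish $mr\ge t+\varepsilon/4$ from $mr\le t-\varepsilon/4$. Solve this promise problem deterministically for each $t$ on a grid of spacing $\varepsilon/4$. □

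Statement 3 is widely believed. It holds if some problem solvable in time $2^{O(n)}$ needs circuits of size $2^{\Omega(n)}$ (Impagliazzo & Wigderson, 1997). But it implies that NEXP does not have polynomial-size circuits (Impagliazzo et al., 2002). So a provably correct and efficient deterministic substitute for Forest-RI would derandomize all of BPP and prove that lower bound.

Taking $r=0$ shows that the landslide problem is also P-hard under logarithmic-space reductions, since circuit evaluation is (Ladner, 1975). Although separate trees can be grown in parallel, the problem is not in NC unless P = NC.

## 3. Building a circuit from a training set

The tree will cut small sets of cases away from a heavy, balanced remainder. Removing one set unbalances others, which then become worth cutting. This carries the values of the wires through the circuit. Most random candidates will arrive at the wrong moment, so each input also offers a harmless cut that beats any premature one.

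### 3.1. The training set

Assume that each wire of $C$ is either one of the $r$ random bits, called a *coin*, or a function of at most two distinct earlier wires. The training set is made of *groups* of identical cases. Sizes and weights are measured in *units* of $R$ cases.

As in the usual two-rail encoding (Goldschlager, 1977), a *signal* is a pair $e=(a,\sigma)$, read as "wire $a$ has value $\sigma$". Each signal has two groups $Z_e^+$ and $Z_e^-$, of 2 units each, with labels $+1$ and $-1$.

There are three kinds of *rules*. Each rule $g$ has a group $Q_g$ and a set of cases $B_g$.

*Gate rules.* There is one for each wire $a$ that is not a coin and each assignment of values to the wires feeding it. The *premises* are the signals in that assignment, and the *conclusion* is the resulting signal $e$ of wire $a$. The group $Q_g$ is new and has 4 units with label $+1$. Put

$$B_g=Q_g\cup Z_e^+\cup Z_e^-\cup\bigcup_{\text{premises }e'}Z_{e'}^-.\tag{2}$$

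*Coin rules.* Each coin $a$ has two rules, with no premises and with conclusions $(a,+1)$ and $(a,-1)$. They are also given by (2), but the two share the same group $Q_g$.

*Output rules.* If $a_j$ is the $j$th output wire and $\sigma=\pm1$, there is a rule with the single premise $e=(a_j,\sigma)$. Its group $Q_g$ is new and has 2 units with label $\sigma$. Put $B_g=Q_g\cup Z_e^{-\sigma}$.

Let $G$ be the number of rules. There is one input per rule, so $M=G$. On the groups defined so far, input $g$ equals $-1$ on $B_g$ and 0 elsewhere. The test point $\mathbf x_j$ has value $-1$ on the two output rules for $j$ and 0 on all other inputs.

Two more pieces complete the data. The *stream* consists of groups $I_1,\dots,I_T$ of one unit each, where $T=G^2(G+k+1)$. On $I_t$ every input equals $t$ and the label is $(-1)^t$. Let $U$ be the total number of units so far. The *ballast* consists of two groups at the origin, one of each label, with $1000U^2$ units each.

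### 3.2. Scores

Call the weights *regular* if the weight of every group is within $1/(1000U)$ units of its size. For a union of groups $B$, let $S_0(B)$ and $w_0(B)$ be the values of $S$ and $w$ when all $w_i=1$. Call $S_0^2/w_0$ the *nominal score*.

**Lemma 3.1.** *Let $R=2\cdot10^9U^4(U+k+3)$. The weights are regular with probability at least $1-2^{-k-1}$. Suppose they are regular, and let $A$ be a union of groups that includes the ballast. If $B\subset A$ is a nonempty union of other groups and $|S_0(B)|\le5$, then*

$$\Big|\sqrt{\Delta(B)}-|S_0(B)|/\sqrt{w_0(B)}\Big|<.01 .$$

**Proof:** See Appendix I. □

Thus nominal score at least 2 always beats nominal score 1, which always beats nominal score at most $2/3$.

### 3.3. The run

Follow the nodes that contain the ballast, and call each cut along this path a *step*. A signal is *released* once both its groups have left the node. A rule is *ready* if $Q_g$ is in the node and all its premises are released. It *fires* if the step cuts off $B_g\cap A$. A step is *idle* if it cuts off just the highest remaining group of the stream.

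**Lemma 3.2.** *If the weights are regular, each of the first $T$ steps fires a ready rule when there is one among the candidates, and is idle otherwise.*

**Proof:** Use induction on the step. Firing a ready rule removes only $Q_g$ and the groups of its conclusion. So the two groups of a signal are always both present or both absent. The stream has not run out, so the node is not a leaf and no input is constant.

A cut at a positive threshold removes the top $i$ groups of the stream. Its nominal score is $1/i$ for odd $i$ and 0 for even $i$. Every input therefore offers the idle cut, of nominal score 1, and its other cuts at positive thresholds have nominal score at most $1/3$.

The only other cut on input $g$ removes $B_g\cap A$, if this set is nonempty. Table 2 lists the possibilities. The claim now follows from Lemma 3.1. □

*Table 2.* The cut that removes $B_g\cap A$.

| State of rule $g$ | $S_0$ | $w_0$ | Nominal score |
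|---|---|---|---|
| Gate or coin, ready | 4 | 4 or 8 | at least 2 |
| Output, ready | $\pm2$ | 2 | 2 |
| Gate, one premise unreleased | 2 | 6 or 10 | at most $2/3$ |
| Gate, two premises unreleased | 0 | 8 or 12 | 0 |
| Coin, the other rule has fired | 0 | 4 | 0 |
| Output, premise unreleased | 0 | 4 | 0 |

The two rules of a coin share $Q_g$, so at most one of them fires. This *decides* the coin. Call the run *complete* when no rule is ready, and stop it then. Stop it with *failure* at the start if the weights are irregular, or after $T$ steps if it is not complete.

**Lemma 3.3.** *Let $\theta$ give each decided coin its value in the run, and each undecided coin an independent fair sign. Then $\theta$ is uniform on $\{\pm1\}^r$.*

**Proof:** Fix a coin $a$ and transform the random choices as follows. Exchange the weights of the cases in $Z^\pm_{(a,+1)}$ with those of the cases in $Z^\pm_{(a,-1)}$, keeping labels matched. Also exchange the two inputs of coin $a$ in the ordering used at every step. This is an involution that preserves probability and regularity.

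Compare the original and transformed runs while $a$ is undecided. Suppose their nodes contain the same groups. All four exchanged groups are present, so $w(A)$ and $S(A)$ agree. Any other rule involving an exchanged group has an unreleased premise and is not ready. So all other ready rules have the same scores and positions in the two runs, while the two rules of $a$ trade both scores and positions. By Lemma 3.2, either both runs remove the same groups, or both decide $a$, with opposite values.

Now list the coins in the order in which they are decided, followed by the undecided ones. The involution shows that each decided value is a fair sign, given the earlier entries of the list and the identity of its coin. The same holds for the undecided values by definition. So $\theta$ agrees with any fixed vector with probability $2^{-r}$. □

**Proof of Theorem 2.1:** Divide the $T$ steps into $G$ stretches of length $G(G+k+1)$. Each firing removes one of at most $G$ groups $Q_g$. So if the run is not complete after $T$ steps, some stretch begins with a ready rule and contains no firing. A given rule is a candidate with probability at least $1/G$ at each step. This event therefore has probability at most $Ge^{-(G+k+1)}\le2^{-k-1}$. With Lemma 3.1, the probability of failure is at most $2^{-k}$.

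Suppose the run is complete. Then every coin is decided. By induction on the firings, every released signal gives the true value of its wire under $\theta$. By induction on the wires, every wire has a released signal, since otherwise some rule would be ready. So for each $j$ exactly one output rule has fired, the one with $\sigma=C_j(\theta)$.

The point $\mathbf x_j$ follows the ballast until that rule fires. It then enters the child $Q_g$, which is a leaf with label $C_j(\theta)$. Lemma 3.3 gives the bound on total variation.

All sizes are polynomial, and the cases can be listed using a fixed number of counters. So the construction takes logarithmic space. □

### 3.4. Sampling and output noise

The cases need not be placed exactly.

**Corollary 3.4.** *Fix $\eta<1/2$ and let $F=1$. Draw $N$ cases independently from the training set above, and flip each label independently with probability $\eta$. For a large enough polynomial $R$, with probability at least $1-2^{-k}$ the forest grown on this sample satisfies the bound of Theorem 2.1.*

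**Proof:** Apply Hoeffding's inequality first to the sample and then to the bootstrap. For large $R$, outside events of the required probabilities, the weights are regular and $S/(1-2\eta)$ is within $1/(1000U)$ of $S_0$ on every group. Then Lemma 3.1 holds for $\Delta/(1-2\eta)^2$, Lemma 3.2 follows, and each output leaf has the intended majority. When $F=1$, a coin is decided by whichever of its two inputs is drawn first. These outcomes are independent and fair whatever the weights. □

## 4. Binary inputs and linear combinations

The stream gives each input many values. This can be avoided as soon as two inputs are compared at a node.

**Theorem 4.1.** *For $2\le F\le M$, Theorem 2.1 holds with binary inputs, with error $\varepsilon$ and size polynomial in $1/\varepsilon$ and the size of $C$.*

**Proof:** Put $\ell=\lceil3/\varepsilon\rceil$, $c=4G^3\ell^4$ and $M=c^2$. Give each rule $c$ copies of its input. Replace the stream by $M-cG$ groups of one unit and label $+1$. Each has its own *idle input*, equal to $-1$ on that group and to 0 on all other cases and test points. The rule inputs are 0 on these groups. Define the ballast and $R$ as before, with $k=\ell$.

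Call an input *live* if it belongs to a ready rule or is an idle input whose group is still present. Declare failure if the weights are irregular, if neither of the first two candidates at some step is live, or if the run exceeds $t_0=Gc\ell$ steps. Until then, Lemma 3.1 and Table 2 show that a step fires a ready rule if one is a candidate, and otherwise removes one idle group.

Each step fires a rule with probability at least $c/M=1/c$. The expected length of the run is thus at most $Gc$, and it exceeds $t_0$ with probability at most $1/\ell$. During the first $t_0$ steps at most $cG+t_0\le2t_0$ inputs are not live. So the second kind of failure has probability at most $t_0(2t_0/M)^2=1/\ell$. The total is at most $3/\ell$.

Lemma 3.3 holds with the copies of the two coin inputs exchanged in pairs, since this preserves which positions are live while the coin is undecided. The rest of the proof is unchanged. □

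In Breiman's Forest-RC the candidates are $F$ independent *features*. Each is a combination of $L$ randomly chosen inputs with independent coefficients uniform on $[-1,1]$. We use the inputs on their given scales.

**Theorem 4.2.** *For fixed $L$ and $1\le F\le M$, Theorem 2.1 holds for Forest-RC, with error $\varepsilon$ and size polynomial in $1/\varepsilon$ and the size of $C$.*

**Proof:** Start from Section 3.1, with $M$ and $T$ to be chosen. Add $M-G$ inputs that are 0 off the stream and at the test points. Give $I_t$ the value $M^2+t$ on every input. Call a feature *faulty* if it involves two rule inputs or its coefficients have a sum of absolute value at most $M^{-2}$. This has probability at most $(L^2G^2+1)/M^2$.

On any other feature the stream lies in order on one side of 0, at distance greater than 1. All other cases are at 0, except for at most one set $B_g$, which lies at a single point of $[-1,1]$. If $B_g$ is on the side opposite the stream, the cuts are those of Lemma 3.2. Otherwise the only new cut removes $B_g\cap A$ together with the whole stream. While 75 stream groups remain, its nominal score is at most $25/75$, so it loses to the idle cut.

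Declare failure for irregular weights, at the first faulty feature, or after $T-75$ steps. With probability at least $1/(2M)$, a feature includes a given ready rule with a coefficient of the same sign as the sum of the coefficients. If the feature is not faulty, this puts $B_g$ opposite the stream. So each step fires a rule or fails with probability at least $F/(4M)$, and the expected length of the run is at most $4GM/F$.

By Wald's identity and Markov's inequality, the last two kinds of failure have total probability at most

$$\frac{4G(L^2G^2+1)}{M}+\frac{4GM}{T-75}.$$

Choose $M$, then $T$, then $R$, to make the probability of failure at most $\varepsilon$. Lemma 3.3 holds with the two coin inputs exchanged in every feature, and the rest is unchanged. □

The reduction in Theorem 2.2 now shows that the landslide problem is prBPP-hard in both settings.

## 5. Bagging in the plane

The constructions so far use many inputs. For the sign problem two are enough. With $M=F=2$, Forest-RI is ordinary bagging of unpruned CART trees.

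**Theorem 5.1.** *For $M=F=2$ with bagging, the sign problem is #P-hard under polynomial-time Turing reductions.*

We reduce from computing the permanent of a 0–1 matrix, which is #P-hard (Valiant, 1979). The idea is that the search for the best cut examines all row and column totals of the bootstrap weights at once. One very weak cut will win only when those totals all equal 1.

### 5.1. A block that recognizes permutations

In this section the classes are coded 0 and 1. Let $H$ be a 0–1 matrix of order $q\ge2$. Put $\delta=1/(4q)$ and $R=(cq)^{16}$, where $c$ is a large even constant. A unit is again $R$ cases. Table 3 defines the *block* of $H$.

*Table 3.* The block of $H$. Here $1\le a,b\le q$.

| Location | Class 0 (units) | Class 1 (cases) |
|---|---|---|
| $(0,0)$ | $R$ | $R$ |
| $(-b,-a)$ | $(q-1)/q^2$ | $H_{ab}$ |
| $(-b,0)$ | $1/q$ | 0 |
| $(1,-a)$ | $1/q$ | 0 |
| $(0,1)$ | $1+\delta$ | 0 |
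| $(1,1)$ | 0 | 1 |

*Row* $a$ is the line with second coordinate $-a$, and *column* $b$ is the line with first coordinate $-b$. Each row and each column holds exactly one unit of class 0. The case at $(1,1)$ is the *marker*, and $\nu$ denotes its weight. Call the weights *matched* if class 1 has weight exactly 1 in every row and column.

A cut is *west*, *south*, *east* or *north* according to the side of the origin on which it removes a set $B$. There is one east cut and one north cut, and both remove the marker. Let $u$ be the number of units of class 0 that Table 3 places in $B$, and let $j$ be the bootstrap weight of class 1 in $B$, counted in cases. Put

$$d(B)=|j-u|/\sqrt u,$$

with $d=\infty$ if $u=0$.

The training set will consist of two blocks of equal size. The next lemma is stated in the coordinates and coding of either one.

**Lemma 5.2.** *Outside an event of probability less than $e^{-3q^2}/4$, the following hold for both blocks.*

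1. *The block has at least 45% of the total weight. Class 1 has less than a tenth of the weight on each horizontal or vertical line of the block, and at each location other than $(1,1)$.*
2. *In the block, and in any node obtained from it by west and south cuts, every cut with $u>0$ satisfies $|\sqrt{R\Delta(B)}-d(B)|<\delta/4$. A cut with $u=0$ beats the north cut.*

**Proof:** See Appendix II. □

**Lemma 5.3.** *Assume the conclusions of Lemma 5.2. Suppose a test point $(\xi,1/4)$ with $\xi\ge1$ reaches a node that consists of the block. The tree votes 0 there if $\nu=0$, or if $\nu=1$ and the weights are matched. Otherwise it votes 1.*

**Proof:** By part 1 of Lemma 5.2, the tree votes 1 exactly when the test point ends in the leaf of the marker. This settles $\nu=0$.

Suppose $\nu=1$ and the weights are matched. Then $d=0$ for every cut except the north cut, which has $d=\delta/\sqrt{1+\delta}>\delta/2$. So the north cut is made. Its threshold is $1/2$, which separates the test point from the marker.

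In the remaining cases we show that, in the block and after any sequence of west and south cuts, some cut has $d$ larger than that of the north cut by at least $\delta$.

If $\nu\ge2$, the east cut has $d\ge\nu-1$ and the north cut has $d\le\nu-1-\delta$.

If $\nu=1$ and the weights are not matched, the north cut has $d<\delta$. There are three possibilities, each giving a cut with $d\ge2\delta$.

- Nothing has been removed. Then some west or south cut has $|j-u|\ge1$ and $u\le q$, so $d\ge q^{-1/2}$.
- Some columns but no rows have been removed. Then the lowest row has $1/q\le u\le1-1/(2q)$. Since $j$ is an integer, cutting it off gives $d\ge1/(2q)$.
- Some row has been removed. Then the east cut has $j=1$ and $u\le1-1/q$, so $d\ge1/q$.

So the north cut is not made, and after finitely many west and south cuts the east cut is. It sends the test point to the child containing the marker. All other cases there lie directly below the marker, at heights at most $-1$. Every later threshold is therefore at a height at most 0, and the test point stays with the marker. □

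### 5.2. Comparing two permanents

**Proof of Theorem 5.1:** Let $H$ and $H'$ be 0–1 matrices. Taking direct sums with triangular 0–1 matrices with unit diagonal does not change their permanents. So we may assume that they have the same order $q$ and the same number $m$ of ones.

The first block is that of $H$. The second is that of $H'$, with the two coordinates interchanged, the two classes interchanged, and then translated by $(D,-D)$, where $D=q+3$. It lies entirely below and to the right of the first. The test point is $(D+1/4,\,1/4)$.

The best cut at the root separates the blocks. To see this, consider a cut through the first block. One side lies within that block and has mean label below $.1$. The other side contains the second block and has mean above $.4$. The part of the first block on that other side has mean below $.1$, so moving it across strictly reduces the squared error. The same argument applies to the second block.

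Both inputs separate the blocks, with equal scores. So each is used with probability $1/2$, independently of the weights. The second input sends the test point to the first block, and the first input sends it to the second. In the coordinates of either block the test point is $(D+1/4,1/4)$, so Lemma 5.3 applies.

Let $\alpha=(1-1/N)^N$ be the probability that a marker has weight zero. Matched weights in the first block correspond to permutations supported by $H$. Each occurs together with $\nu=1$ with probability

$$p=\prod_{i=0}^{q}\Big(1-\frac iN\Big)\cdot\Big(1-\frac{m+1}N\Big)^{N-q-1}\ge\tfrac12e^{-2(m+1)}\ge e^{-3q^2}.$$

The same holds for $H'$. So, up to an error less than $p/4$, the probability of a vote for class 1 is

$$\tfrac12\big(1-\alpha-p\operatorname{per}H\big)+\tfrac12\big(\alpha+p\operatorname{per}H'\big)=\tfrac12+\tfrac p2\big(\operatorname{per}H'-\operatorname{per}H\big).\tag{3}$$

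If the permanents differ, the sign problem tells us which is larger.

A matrix $H'$ with any prescribed permanent $t<2^b$ comes from a standard construction. Take vertices $v_0,\dots,v_b,z$, with arcs $v_i\to v_j$ for $i<j$, an arc $z\to v_0$, and loops at $v_1,\dots,v_b$. Add $v_i\to z$ whenever $2^{i-1}$ occurs in the binary expansion of $t$. The cycle covers correspond to the $t$ paths from $v_0$ to $z$, so the adjacency matrix has permanent $t$.

Finally, double $\operatorname{per}H$ by a direct sum with the $2\times2$ matrix of ones. Binary search over odd $t$ then finds the permanent with polynomially many comparisons. □

## 6. When random numbers are not needed

The next result shows that Theorem 5.1 needs both bagging and a second input, and that $F=1$ is a different case in Theorem 4.1. Part 2 is essentially the known formula for bagged nearest neighbors (Caprile et al., 2004; Steele, 2009).

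We use a theorem of Nisan (1991). For each fixed depth, the acceptance probability of a circuit of size $s$, with AND and OR gates of unbounded fan-in, can be estimated to within $\varepsilon$ in deterministic time $\exp((\log(s/\varepsilon))^{O(1)})$.

**Theorem 6.1.**

1. *For fixed $M$ without bagging, $mr(\mathbf x)$ can be computed exactly in polynomial time.*
2. *The same is true for $M=1$ with bagging.*
3. *For binary inputs and $F=1$ with bagging, $mr(\mathbf x)$ can be estimated to within $\varepsilon$ in deterministic time $\exp((\log(NM/\varepsilon))^{O(1)})$.*

**Proof:** For part 1, each node is the set of cases in a box, and there are at most $(N+1)^{2M}$ such sets. The expected vote, given that $\mathbf x$ reaches a node that is not a leaf, is the average over the $M!$ orderings of the same quantity for a smaller node. Compute these values in order of size. They have the common denominator $(M!)^N$.

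In the other two parts the tree votes with the majority at one in-bag input vector, the one that *beats* all the others. For $M=1$, $\mathbf u$ beats $\mathbf u'$ if it is nearer to $\mathbf x$, with ties going to the smaller.

For binary inputs and $F=1$, the path of $\mathbf x$ can be generated by scanning the inputs in one random order and skipping those that are constant in the current node. Stopping at a pure node does not change the vote. So $\mathbf u$ beats $\mathbf u'$ if it agrees with $\mathbf x$ on the first input where the two differ. (This is the rule called random serial dictatorship; see Aziz et al., 2013.)

Conditioning on the weight $\nu$ at $\mathbf u$ gives

$$mr(\mathbf x)=\sum_{\mathbf u}\sum_{\nu=1}^N a_{\mathbf u,\nu}\,b_{\mathbf u,\nu}.$$

Here $a_{\mathbf u,\nu}$ is the expectation of the majority label at $\mathbf u$ times the indicator that its weight is $\nu$. This is an explicit binomial sum, and $\sum|a_{\mathbf u,\nu}|\le N$. The factor $b_{\mathbf u,\nu}$ is the probability that $\mathbf u$ beats each of $N-\nu$ uniform draws from the cases at other locations. For $M=1$ it is a power of a known fraction, which proves part 2.

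For part 3, encode each draw, and a random priority for each input, by $O(\log(NM/\varepsilon))$ bits. This changes $b_{\mathbf u,\nu}$ by at most $\varepsilon/(2N)$. The event says that for every drawn $\mathbf u'$, some input favoring $\mathbf u$ precedes all inputs favoring $\mathbf u'$. Identifying a draw or comparing two priorities involves logarithmically many bits. So the event has a circuit of constant depth and size polynomial in $NM/\varepsilon$. Apply Nisan's theorem with error $\varepsilon/(2N)$. □

## 7. Remarks and conclusions

Nearest neighbor and kernel descriptions have made several simplified forests tractable. Theorem 5.1 limits how far they can be taken. Unless the permanent is computable in polynomial time, no formula that can be evaluated efficiently gives the prediction of bagged CART on all training sets, even in the plane. Theorem 2.2 shows that a deterministic approximation for any number of inputs is exactly as hard to obtain as the derandomization of all bounded-error polynomial-time algorithms.

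These are worst-case results. The training sets are artificial and the polynomials are large, although Corollary 3.4 shows that the computation can survive sampling and output noise. The hard instances of the sign problem may have exponentially small margins, which is why the landslide problem is treated separately. Nothing here argues against growing a few hundred trees in practice.

Two questions remain open for a fixed number of inputs with bagging. We do not know whether the sign problem is hard when $F=1$. Nor do we know whether the limit margin can be approximated in deterministic polynomial time without unproved assumptions.

## Appendix I: Scores in the circuit construction

**Proof of Lemma 3.1:** Without bagging the weights are always regular. With bagging, the number of draws falling in a group is binomial with $N\le2001RU^2$ trials. By Hoeffding's inequality it differs from its mean by more than $R/(1000U)$ with probability at most

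$$2\exp\big(-R/(2\cdot10^9U^4)\big)=2e^{-(U+k+3)}.$$

There are at most $U+2$ groups, so the total is at most $2e^{-k-2}\le2^{-k-1}$.

For regular weights, measured in units, $S(B)$ and $w(B)$ are within $.001$ of $S_0(B)$ and $w_0(B)\ge1$. Also $w(B)$ and $|S(A)|$ are at most $1.01U$, while $w(A)\ge1999U^2$. So $w(B)|S(A)|/w(A)$ and $w(B)/w(A)$ are both below $.001$.

The square root of the numerator of (1) is therefore within $.002$ of $|S_0(B)|$. The square root of the denominator differs from $\sqrt{w_0(B)}$ by a factor within $1\pm.0011$. Since $|S_0(B)|\le5$, the error in $\sqrt{\Delta(B)}$ is below $.01$. □

## Appendix II: Scores in the plane

**Proof of Lemma 5.2:** Put $\rho=R^{-1/4}$. In each block, call the class 1 cases away from the origin *single*. There are at most $3q^2$ single cases in the two blocks. The other cases form at most $6q^2$ groups of identical cases, each of size at least $R/(2q)$.

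Require that each such group have weight within a factor $1\pm\rho$ of its size, and that the single cases have total weight at most $R^{1/8}=c^2q^2$. By Chernoff's bounds this fails with probability at most

$$12q^2\exp\big(-\sqrt R/(6q)\big)+2^{-c^2q^2},$$

which is less than $e^{-3q^2}/4$ for large $c$.

Part 1 follows at once. The blocks have equal size, and the share of class 1 at the origin is $O(1/R)$. Every line of the block, and every location other than $(1,1)$, has class 0 weight at least $R/(4q)$, far more than the weight of the single cases.

For part 2, all implied constants are absolute. The node contains the origin, so $S(A)=R(1+O(\rho))$ and $w(A)=R^2(1+O(\rho))$. A cut with $u>0$ has $1/q\le u\le q$, $S(B)=j\le R^{1/8}$ and $w(B)=uR(1+O(\rho))$. By (1),

$$\sqrt{R\Delta(B)}=d(B)+O\Big(\frac{\rho(j+u)}{\sqrt u}\Big)=d(B)+O\big(c^{-2}q^{-3/2}\big).$$

The error is below $\delta/4$ for large $c$.

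A cut with $u=0$ removes the marker alone, so $\sqrt{R\Delta}\ge\sqrt{R/2}$. For the north cut $\sqrt{R\Delta}=O(R^{1/8})$, which is smaller. □
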